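\documentclass[preprint,3p,authoryear,11pt,fleqn]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A\arabic{applem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\cip}{\stackrel{p}{\longrightarrow}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{A short proof of the asymptotic normality of the two-stage spatial sign correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\"urre and Vogel (2016) proved that the spatial sign correlation of marginally standardized elliptical data is asymptotically normal with variance $(1-\rho^2)^2+(1-\rho^2)^{3/2}$. We give a short, self-contained proof of this theorem in its full generality. When spatial signs are read as complex numbers, the estimator becomes a simple function of the mean of their squares. A single expansion of this mean handles the estimated location and the estimated scales together. The location term vanishes by symmetry. The scale term is real, whereas the estimator depends to first order only on the imaginary part. The two moments that enter are given by the mean value property of holomorphic functions. The argument also yields a shorter formula for the variance-stabilizing transformation.
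\end{abstract}

\begin{keyword}
elliptical distribution \sep spatial sign correlation \sep spatial sign covariance matrix \sep wrapped Cauchy distribution

\MSC[2010] 62H12 \sep 62G20 \sep 62H11
\end{keyword}

\end{frontmatter}


\section{Introduction}

For a point $x$ of the plane, write $s(x)$ for its \emph{spatial sign}, that is, the unit vector $x/|x|$ if $x\neq0$ and the zero vector otherwise. Given centered observations $Y_1,\ldots,Y_n\in\R^2$, the average
\begin{equation}\label{eq:sscm}
  \begin{pmatrix}\hat s_{11}&\hat s_{12}\\ \hat s_{12}&\hat s_{22}\end{pmatrix}
  =\frac1n\sum_{j=1}^n s(Y_j)s(Y_j)^T
\end{equation}
is known as their \emph{spatial sign covariance matrix}, or SSCM \citep{VKO2000}. It uses only the directions of the observations, which accounts for its robustness.

Throughout, the rows of $\X_n=(X_1,\ldots,X_n)^T$ are independent copies of a bivariate random vector $X$ with a density proportional to $g\{(x-t)^TV^{-1}(x-t)\}$. Here $g$ is a non-negative function, $t\in\R^2$ is the center, and the shape matrix $V=(v_{kl})$ is symmetric and positive definite. We write $\mathcal E_2(t,V)$ for this family of elliptical distributions. The quantity to be estimated is $\rho=v_{12}/\sqrt{v_{11}v_{22}}$, which is the ordinary correlation whenever the latter exists. \citet{DVF2015} obtained an estimator of $\rho$ from the eigenvalue decomposition of (\ref{eq:sscm}). Their \emph{spatial sign correlation} is
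\begin{equation}\label{eq:rho}
  \frac{c\,\hat s_{12}\,b}{\sqrt{(\hat s_{12}^2+b^2)^2+(\hat s_{12}\,c\,b)^2}},
\end{equation}
with%
\footnote{If $b=0$, the SSCM is diagonal and (\ref{eq:rho}) is read as $0$, in agreement with the eigenvalue construction. If $d=1$, any value may be assigned; the proof shows that this case has probability tending to zero.}
\[
  d=\frac12+\sqrt{(\hat s_{11}-1/2)^2+\hat s_{12}^2},\qquad
  b=d-\hat s_{11},\qquad
  c=\frac{2d-1}{d(1-d)}.
\]
Unequal marginal scales inflate the variance of this estimator, so one standardizes first. Let $A_n$ be a random diagonal matrix, typically holding the reciprocals of two robust scale estimates, and let $t_n(\cdot)$ be a location estimator. The \emph{two-stage spatial sign correlation} $\hat\rho_{\sigma,n}$ is (\ref{eq:rho}) computed from
\begin{equation}\label{eq:Y}
  Y_j=A_nX_j-t_n(\X_nA_n),\qquad j=1,\ldots,n.
\end{equation}

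\citet{DVF2015} conjectured that $\hat\rho_{\sigma,n}$ is asymptotically normal with variance $(1-\rho^2)^2+(1-\rho^2)^{3/2}$, and \citet[Theorem~2]{DV2016} proved it.%
\footnote{Theorems, conditions and equations of the papers by D\"urre and coauthors are numbered as in the arXiv versions.}
Theirs is the only proof we know of. It first establishes a limit theorem for the two-stage SSCM in arbitrary dimension. That step rests on two theorems of \citet{DVT2014} about the SSCM with estimated location, and on a further lemma proved with a random partition of the sample and Marcinkiewicz's law of large numbers. The limit is then evaluated in the plane with the help of a $4\times4$ matrix of fourth moments. These moments, the eigenvalues and asymptotic covariance of the SSCM, and the derivative of (\ref{eq:rho}) are all taken from \citet{DVF2015}.

The proof given here needs none of these results. We identify $\R^2$ with $\CC$ and work with the squared sign $s(z)^2=z/\bar z$. The estimator is a function of one complex number, the sample mean of the squared signs, and we expand this mean once. Beyond the usual rules for $O_P$ and $o_P$, the tools are the ordinary law of large numbers, the central limit theorem and the mean value property of holomorphic functions.

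\begin{remark}\label{rem:credit}
Several of the ideas have appeared before.
\begin{enumerate}[(I)]
\item
Squaring a sign doubles its angle, and the doubled angle of a centered elliptical vector is wrapped Cauchy \citep{KT1988}. The treatment of this distribution through a complex parameter, M\"obius maps and harmonic functions is developed by \citet{McC1996}; see \citet{KM2020} for moment estimation. \citet{Kent2023} explains how linear maps of the plane become M\"obius maps under squaring. Lemma~\ref{lem:moments} is a known fact from this theory, and we include its proof for completeness.
\item
Lemma~\ref{lem:taylor} is proved by substituting an exact identity into itself. \citet[equation~(5)]{DVT2014} do this with a matrix identity; for a similar location problem, see \citet[Section~4]{Tyler1987}. Remainder bounds with a fractional exponent are standard in the theory of the spatial median \citep{BCMR1990,Arcones1998,MNO2010}.
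\end{enumerate}
\end{remark}

Section~\ref{sec:results} states the theorem, relates its hypotheses to the original ones and deduces the variance-stabilizing transformation. Section~\ref{sec:conclusion} concludes, and the Appendix contains the complete proofs.


\section{Asymptotic results}\label{sec:results}

It is convenient to describe the correlation by the number $\kappa=\rho/(1+\sqrt{1-\rho^2})\in(-1,1)$. With $q=\sqrt{1-\rho^2}$, we have
\begin{equation}\label{eq:kappa}
  \rho=\frac{2\kappa}{1+\kappa^2},\qquad
  q=\frac{1-\kappa^2}{1+\kappa^2},\qquad
  1+q=\frac{2}{1+\kappa^2}.
\end{equation}
The following is the theorem of \citet{DV2016}, stated together with the underlying linear representation. Superscripts denote the components of a vector.

\begin{theorem}\label{th:main}
Let the distribution of $X$ belong to $\mathcal E_2(t,V)$, and let $A$ be a positive definite diagonal matrix for which the two diagonal entries of $AVA$ agree. Suppose that
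\begin{enumerate}[(H1)]
\item $E|X-t|^{-3/2}<\infty$,
\item $A_n-A=O_P(n^{-1/2})$,
\item $t_n(\X_nA_n)-A_nt=O_P(n^{-1/2})$.
\end{enumerate}
Then, with $Z_j=A(X_j-t)$,
\begin{equation}\label{eq:linear}
  \sqrt n(\hat\rho_{\sigma,n}-\rho)
  =\frac{q(1+q)}{\sqrt n}\sum_{j=1}^n\left(\frac{2Z_j^{(1)}Z_j^{(2)}}{|Z_j|^2}-\kappa\right)+o_P(1),
\end{equation}
and
\begin{equation}\label{eq:clt}
  \sqrt n(\hat\rho_{\sigma,n}-\rho)\ \cid\ N\big(0,(1-\rho^2)^2+(1-\rho^2)^{3/2}\big).
\end{equation}
\end{theorem}

The original theorem assumes four conditions, labeled (C1), (C3), (C4) and (C5). They imply ours, as follows.
\begin{description}
\item[Condition (H1)] is (C1). It holds, for example, if the density is bounded near $t$. Remark~\ref{rem:moment} in the Appendix shows that $E|X-t|^{-1}<\infty$ is already enough.
\item[Condition (H2)] follows from (C3), which asks that $\sqrt n(A_n-A)$ converge in distribution.
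\item[Condition (H3)] follows from (H2) and the decomposition
\[
  t_n(\X_nA_n)-A_nt=A_n\{t_n(\X_n)-t\}+\{t_n(\X_nA_n)-A_nt_n(\X_n)\},
\]
because (C4) and (C5) state that the two expressions in braces are $O_P(n^{-1/2})$.
\end{description}

\begin{remark}\label{rem:theorem}\mbox{}
\begin{enumerate}[(I)]
\item
The sum in (\ref{eq:linear}) involves neither $A_n$ nor $t_n$, and the choice $A_n=A$, $t_n\equiv At$ is admissible. Hence $\hat\rho_{\sigma,n}$ is within $o_P(n^{-1/2})$ of the estimator that uses the true center and scales. This is the asymptotic equivalence found by \citet{DV2016}.
\item
The reason why scale estimation is harmless can be read off equation (\ref{eq:key}) in the Appendix. The mean of the squared signs converges to the purely imaginary number $i\kappa$, and to first order a scale error displaces it parallel to the real axis. The estimator is an even function of the real part, so such a displacement has no first-order effect.
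\end{enumerate}
\end{remark}

Each summand in (\ref{eq:linear}) turns out to have variance $(1-\kappa^2)/2$. A variance of this form is stabilized by the arcsine, as for a binomial proportion.

\begin{corollary}\label{cor:vst}
In the setting of Theorem~\ref{th:main}, $\sqrt n\{h(\hat\rho_{\sigma,n})-h(\rho)\}\cid N(0,1)$, where
\[
  h(x)=\sqrt2\,\arcsin\frac{x}{1+\sqrt{1-x^2}}.
\]
\end{corollary}

This is a shorter expression for the transformation of \citet[Corollary~2]{DV2016}. They write its value at $\rho$ as $\operatorname{sign}(\rho)\,2^{-1/2}[\arcsin\{(1-3q)/(1+q)\}+\pi/2]$. The two forms agree because $(1-3q)/(1+q)=2\kappa^2-1$ and $\arcsin(2\kappa^2-1)+\pi/2=2\arcsin|\kappa|$. Their simulation results for confidence intervals therefore apply to $h$ unchanged.


\section{Conclusion}\label{sec:conclusion}

The asymptotics of the two-stage spatial sign correlation come down to one elementary inequality for $z/\bar z$ and the first two moments of a wrapped Cauchy variable. The first moment identifies the limit of the estimator. The second gives the variance and, being real, removes the effect of scale estimation. The method relies on the complex structure of the plane. It bypasses the auxiliary $p$-variate limit theorem for the SSCM in \citet[Theorem~1]{DV2016} and does not reprove it.


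\appendix
\section{Proofs}

We regard $(x,y)^T\in\R^2$ as the complex number $x+iy$. A bar denotes complex conjugation, and $\ave$ denotes the average over $j=1,\ldots,n$. Put
\[
  w(z)=z/\bar z\quad\mbox{for }z\neq0,\qquad w(0)=-1.
\]
With this value at the origin, the relations
\begin{equation}\label{eq:w}
  |w(z)|=1,\qquad w(z)\bar z=z,\qquad w(z)=2s_1^2-1+2is_1s_2,\quad\mbox{where }s(z)=(s_1,s_2)^T,
\end{equation}
hold for every $z\in\CC$. Observations that coincide with the location estimate thus need no separate treatment. Note also that $w(\lambda z)=w(z)$ for real $\lambda\neq0$.

The first lemma rewrites the estimator.

\begin{applem}\label{lem:formula}
Let $m_n=\ave w(Y_j)$. If $|m_n|<1$, then $\hat\rho_{\sigma,n}=R(m_n)$, where
\[
  R(x+iy)=\frac{2y}{\sqrt{(1-x^2-y^2)^2+4y^2}}.
\]
\end{applem}

\begin{proof}
Write $m_n=x+iy$ and $r=|m_n|$. By (\ref{eq:w}), $\hat s_{11}=(1+x)/2$ and $\hat s_{12}=y/2$, so
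\[
  d=\frac{1+r}2,\qquad b=\frac{r-x}2,\qquad c=\frac{4r}{1-r^2},\qquad \hat s_{12}^2+b^2=rb.
\]
If $b=0$, then $y=0$ and both sides vanish. Otherwise $rb>0$, and multiplying the numerator and denominator of (\ref{eq:rho}) by $(1-r^2)/(rb)$ gives $R(m_n)$.
\end{proof}

The second lemma supplies the moments.

\begin{applem}\label{lem:moments}
Let $X$ and $A$ be as in Theorem~\ref{th:main}, and put $Z=A(X-t)$ and $W=w(Z)$. Then $EW=i\kappa$ and $EW^2=-\kappa^2$.
\end{applem}

\begin{proof}
Let $B=\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$. The shape matrix $AVA$ of $Z$ is a multiple of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, and hence of $B^2$ by (\ref{eq:kappa}). So $\xi=B^{-1}Z$ has a rotation invariant density, and $U=\xi/\bar\xi$ is uniform on the unit circle. In complex notation $Z=\xi+i\kappa\bar\xi$, which gives
\[
  W=\frac{\xi+i\kappa\bar\xi}{\bar\xi-i\kappa\xi}=\varphi(U),\qquad
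  \varphi(u)=\frac{u+i\kappa}{1-i\kappa u}.
\]
Since $|\kappa|<1$, the function $\varphi$ is holomorphic on a neighborhood of the closed unit disc. By the mean value property, $EW^k=\varphi(0)^k=(i\kappa)^k$ for $k=1,2$.
\end{proof}

The third lemma linearizes $w$. It holds for perturbations of any size.

\begin{applem}\label{lem:taylor}
For all $z,v\in\CC$ with $z\neq0$,
\[
  \left|w(z+v)-w(z)-\frac{v-w(z)\bar v}{\bar z}\right|
  \ \le\ 2\,|v/z|\min(1,|v/z|)\ \le\ 2\,|v/z|^{3/2}.
\]
\end{applem}

\begin{proof}
Dividing $w(z+v)(\bar z+\bar v)=z+v$ by $\bar z$ and rearranging, we get
\begin{equation}\label{eq:exact}
  w(z+v)-w(z)=\frac{v-w(z+v)\bar v}{\bar z}.
\end{equation}
As $|w|=1$, it follows that $|w(z+v)-w(z)|\le2\min(1,|v/z|)$. Replacing $w(z+v)$ by $w(z)$ on the right of (\ref{eq:exact}) causes an error of modulus $|v/z|\,|w(z+v)-w(z)|$, which gives the first inequality. The second holds because $\min(1,u)\le u^{1/2}$ for $u\ge0$.
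\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (H2), $\lambda_n=\operatorname{tr}(A_nA^{-1})/2\cip1$, so we may work on the event $\lambda_n>0$. Define $\varepsilon_n\in\R$ and $\tau_n\in\CC$ by
\[
  A_nA^{-1}=\lambda_n\diag(1+\varepsilon_n,1-\varepsilon_n),\qquad
  t_n(\X_nA_n)-A_nt=\lambda_n\tau_n.
\]
Then $\delta_n=|\varepsilon_n|+|\tau_n|=O_P(n^{-1/2})$ by (H2) and (H3), and (\ref{eq:Y}) reads
\[
  Y_j=\lambda_n(Z_j+\varepsilon_n\bar Z_j-\tau_n).
\]
Put $W_j=w(Z_j)$ and $K_j=1+1/|Z_j|$. We apply Lemma~\ref{lem:taylor} with $z=Z_j$, which is almost surely non-zero, and $v=\varepsilon_n\bar Z_j-\tau_n$, so that $|v/z|\le\delta_nK_j$. Averaging over $j$ yields
\[
  m_n=\ave W_j+\varepsilon_n\ave(1-W_j^2)-\tau_n\ave\frac1{\bar Z_j}+\bar\tau_n\ave\frac{W_j}{\bar Z_j}+e_n,
  \qquad |e_n|\le2\delta_n^{3/2}\ave K_j^{3/2}.
\]
All five averages have independent, identically distributed summands, which are integrable by (H1), so the law of large numbers applies to them. In particular, $e_n=O_P(n^{-3/4})$. The averages that multiply $\tau_n$ and $\bar\tau_n$ tend to zero, because their summands are odd functions of $Z_j$, and $Z_j$ has the same distribution as $-Z_j$. The average that multiplies $\varepsilon_n$ tends to $1+\kappa^2$ by Lemma~\ref{lem:moments}. Therefore
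\begin{equation}\label{eq:key}
  m_n=\ave W_j+(1+\kappa^2)\varepsilon_n+o_P(n^{-1/2}).
\end{equation}
Since the $W_j$ are bounded with mean $i\kappa$, and $\varepsilon_n$ is real, we conclude that
\[
  m_n-i\kappa=O_P(n^{-1/2}),\qquad \im m_n=\ave\im W_j+o_P(n^{-1/2}).
\]

In particular, $|m_n|<1$ with probability tending to one, and then $\hat\rho_{\sigma,n}=R(m_n)$ by Lemma~\ref{lem:formula}. The function $R(x+iy)$ is smooth on the open unit disc and even in $x$, and $R(iy)=2y/(1+y^2)$. At the point $i\kappa$ we thus have, by (\ref{eq:kappa}),
\[
  R=\rho,\qquad \frac{\partial R}{\partial x}=0,\qquad
  \frac{\partial R}{\partial y}=\frac{2(1-\kappa^2)}{(1+\kappa^2)^2}=q(1+q).
\]
Expanding $R$ to first order about this point gives
\[
  \hat\rho_{\sigma,n}-\rho=q(1+q)\ave(\im W_j-\kappa)+o_P(n^{-1/2}),
\]
which is (\ref{eq:linear}). Finally, $|W|=1$ implies $(\im W)^2=\{1-\re(W^2)\}/2$, so by Lemma~\ref{lem:moments}
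\[
  E(\im W)=\kappa,\qquad
  \Var(\im W)=\frac{1+\kappa^2}2-\kappa^2=\frac{1-\kappa^2}2=\frac q{1+q}.
\]
The central limit theorem now gives a centered normal limit with variance $q^2(1+q)^2\cdot q/(1+q)=q^4+q^3$. This is (\ref{eq:clt}).
\end{proof}

\begin{remark}\label{rem:moment}
Theorem~\ref{th:main} remains true if (H1) is replaced by $E|X-t|^{-1}<\infty$, that is, by $EK_1<\infty$. Only the bound on $e_n$ used more than this. For fixed $\eta>0$ we have $\delta_n\le\eta$ with probability tending to one, and then the first inequality of Lemma~\ref{lem:taylor} gives $|e_n|\le2\delta_n\ave\{K_j\min(1,\eta K_j)\}$. The average converges almost surely to $E\{K_1\min(1,\eta K_1)\}$, which tends to zero with $\eta$ by dominated convergence. Hence $e_n=o_P(n^{-1/2})$, as required for (\ref{eq:key}).
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:vst}]
The preceding proof shows that $d\rho/d\kappa=q(1+q)$ and that the variance in (\ref{eq:clt}) equals $(d\rho/d\kappa)^2(1-\kappa^2)/2$. Since $h(\rho)=\sqrt2\arcsin\kappa$, this is $h'(\rho)^{-2}$, and the delta method gives the claim.
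\end{proof}


\end{document}
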